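# A Conditional Computational Barrier for a Fixed Linear Inverse Problem over Bounded Variation and the Bump Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

When an operator has a Wavelet-Vaguelette Decomposition (WVD), a fast rule attains the minimax rate once the vaguelettes have been tabulated. We show, under a cryptographic hypothesis, that for some other operators no amount of tabulation can do the same.

We work with white noise, $L^2$ loss, and Besov classes with $p=1$, including Bounded Variation on an interval and the Bump Algebra. Let $\alpha$ be a degree of ill-posedness large enough that the problem is in the sparse zone with rate exponent $r<1/3$, and let $\gamma>0$. We construct one bounded operator whose degree of ill-posedness lies between $\alpha-\gamma$ and $\alpha+\gamma$, and whose minimax risk has the usual order $(\epsilon^2\log(1/\epsilon))^r$. For every $A\ge1$ and all small $\epsilon$, any estimator that passes linear functionals of the data through a circuit with $\epsilon^{-A}$ gates has worst-case risk at least $\epsilon^{2r-c/A^2}$. The functionals and the circuit may depend on the operator in any way.

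Either of two hypotheses suffices. One is the exponential hardness of decoding a fixed random linear code of very low rate. The other is the existence of shallow functions that mask linear functions of their own key with exponential security.

**Keywords.** Wavelet-Vaguelette Decomposition, Bounded Variation, Bump Algebra, Minimax Estimation, Statistical-Computational Gap, Preprocessing, Branching Programs.

## 1 Introduction

Suppose that an object $f\in L^2([0,1]^d)$ is observed through a known linear operator $K$ in Gaussian white noise,

$$Y=Kf+\epsilon W, \tag{1}$$

and that $f$ is known to lie in a class $\mathcal F$. The best possible accuracy is the minimax risk

$$\mathcal R^*(\epsilon;\mathcal F)=\inf_{\hat f}\sup_{\mathcal F}E\|\hat f-f\|_2^2 .$$

In most applications $K$ describes an instrument. It can be studied at leisure before any data arrive, and only the processing of $Y$ has to be fast. We ask whether the minimax rate is always within reach on these terms.

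### 1.1 The WVD Paradigm

Let $(\psi_\lambda)$ be an orthonormal wavelet basis with levels $\Lambda_j$, $j\ge0$, where $\#\Lambda_j\asymp2^{jd}$. Write $f_\lambda=\langle f,\psi_\lambda\rangle$ and

$$\|f\|_{(t)}^2=\sum_j2^{2jt}\sum_{\Lambda_j}f_\lambda^2 .$$

The existence of the WVD of Donoho (1995), with quasi-singular values $2^{-j\alpha}$, amounts to the equivalence

$$\|Kf\|\asymp\|f\|_{(-\alpha)} . \tag{2}$$

Under (2), each $f_\lambda$ is estimated by a precomputed linear functional of $Y$, and the results are thresholded. Donoho showed that this attains the minimax rate in the dense zone, including Besov classes with $p<2$ on which all linear methods fall short. Johnstone and Paul (2014) cover the sparse zone as well. Thus, when (2) holds, optimal nonlinear inversion is cheap.

### 1.2 Operators without a WVD

Several results suggest that convexity of $\mathcal F$ might be enough to make optimal inversion cheap, whatever the operator.

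- For a single linear functional of $f$, affine rules are nearly minimax over every convex class (Donoho, 1994).
- For weighted $\ell^p$ balls with $p\ge2$, a linear rule found by convex programming is minimax within a logarithm (Juditsky and Nemirovski, 2018).
- For the $\ell^1$ ball, a polynomial-time rule estimates the image $Kf$ within a logarithm of the minimax risk (Zhang, 2013).

These results leave out the case that motivated the WVD, which is the recovery of the whole object $f$ when $p<2$.

### 1.3 Known Computational Gaps

Conditional gaps between minimax and efficient procedures are known in sparse principal components (Berthet and Rigollet, 2013) and in sparse regression (Zhang, Wainwright and Jordan, 2014; Kelner, Koehler, Meka and Rohatgi, 2024). In those problems the parameter set is not convex.

It is also hard to maximize the $\ell^2/\ell^1$ ratio over a subspace given as input (Bhattiprolu, 2026). Hardness of that kind does not settle our question. If the difficulty is to find a few vectors concealed in $K$, they can be found once and stored.

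### 1.4 A Fixed Operator with No Fast Minimax Inverse

Say that $\mathcal F$ has *order* $s>0$ if, for some positive constants $c_0$ and $C_0$,

$$\Big\{\sum_j2^{js}\sum_{\Lambda_j}|f_\lambda|\le c_0\Big\}\subset\mathcal F\subset\Big\{\sup_j2^{js}\sum_{\Lambda_j}|f_\lambda|\le C_0\Big\}. \tag{3}$$

With sufficiently regular wavelets, balls of $B^\sigma_{1,q}$, $1\le q\le\infty$, have order $\sigma-d/2$. Balls of the Bump Algebra have order $d/2$, and balls of $BV[0,1]$ have order $1/2$.

Fix $\alpha>2s$ and $\gamma>0$, and put $r=s/(s+\alpha)$. Assume either of the two hardness hypotheses in section 5.2. Our main result gives a single bounded operator $K$ with the following properties.

- It satisfies (2) up to $\gamma$ derivatives on either side.
- Over every class of order $s$, its minimax risk has the order $(\epsilon^2\log(1/\epsilon))^r$ that (2) would give.
- No family of polynomial-size circuits attains the exponent $r$, even when the circuits are designed with unlimited effort from full knowledge of $K$.

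So an arbitrarily small relaxation of (2) can leave the minimax rate unchanged and yet put it beyond all polynomial-time methods. We know of no earlier gap for a Besov ball and a fixed bounded operator that survives preprocessing.

### 1.5 The Idea

Since $K$ is bounded, only polynomially many wavelet coefficients matter at noise level $\epsilon$. By measuring some linear combinations very precisely, $K$ in effect confines the uncertainty to a section of an $\ell^1$ ball in some dimension $N$. This section has to meet two opposing demands.

First, it must contain $N^D$ hard signals, with $D$ arbitrarily large, since a circuit could store a shorter list. Second, every vector of appreciable size in the section must be statistically visible, since otherwise the minimax risk itself would be large.

Our hard signals encode low-degree polynomials $U$ over a finite field. Linear constraints carry the encoding through a reversible computation, which multiplies it by a sign that is hard to predict without $U$. The operator reports many faint copies with different signs. An exhaustive procedure can align the signs, while a small circuit cannot. The main point is that the constraints approximately preserve Euclidean size for *all* vectors in the section, and not only for the encodings.

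### 1.6 Contents

Sections 2 and 3 construct the subspace, and section 4 constructs the operator. Section 5 states the hypotheses and the main result, which is proved in sections 6 and 7. Section 8 discusses its scope and the origins of the tools.

## 2 Consistent Tables

**Definition 1** *A* layer *is a finite probability space in which each point $x$ carries a finite alphabet $\mathcal A_x$. A* table *on the layer is a family $\mu=(\mu_x)$ with $\mu_x\in\mathbb R^{\mathcal A_x}$. We write $|\mu|_p=E\|\mu_x\|_p$ for $p=1,2$.*

**Definition 2** *A* link *from one layer to another consists of a coupling $(w,x)$ of the two spaces, together with linear maps $\pi_{wx}:\mathbb R^{\mathcal A_w}\to\mathbb R^{\mathcal A_x}$. Each map sends every basis vector $e_u$ to plus or minus a basis vector. The link has* overlap $\eta$ *if, for all $w$ and all $u\ne u'$,*

$$P\{\pi_{wx}e_u=\pm\pi_{wx}e_{u'}\mid w\}\le\eta .$$

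*Tables $\nu$ and $\mu$ are* consistent *if $\mu_x=\pi_{wx}\nu_w$ for every pair of positive probability.*

Tables may have entries of either sign. A link of small overlap nearly preserves their size.

**Lemma 1** *If $\nu$ and $\mu$ are consistent across a link of overlap $\eta$, then*

$$\big||\mu|_2-|\nu|_2\big|\le\sqrt\eta\,|\nu|_1, \tag{4}$$

$$E\sqrt{E(\|\mu_x\|_2^2\mid w)}\le|\nu|_2+\sqrt\eta\,|\nu|_1. \tag{5}$$

Proof. The difference $\|\mu_x\|_2^2-\|\nu_w\|_2^2$ is a sum of terms $\pm\nu_w(u)\nu_w(u')$ over the pairs $u\neq u'$ that collide under $\pi_{wx}$. Hence

$$E\Big(\big|\|\mu_x\|_2^2-\|\nu_w\|_2^2\big|\ \Big|\ w\Big)\le\eta\|\nu_w\|_1^2 .$$

This gives (5). For (4), use $|y-y'|\le|y^2-y'^2|^{1/2}$ for $y,y'\ge0$, and then Jensen's inequality. ∎

The quantity $|\mu|_2$ is a mean, whereas our loss will be a mean square. To pass from one to the other we must exclude tables concentrated at a few points. Planes in three-space serve this purpose. Let $\mathbb F$ be the field with $q$ elements.

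**Lemma 2** *Let $x$ be uniform in $\mathbb F^3$ and let $w$ be a uniform affine plane. Suppose that $0\le h(x)\le n_w$ whenever $x\in w$, and that $En_w\le1$. Then*

$$Eh^2\le2B^2+8/q,\qquad\text{where } B=E\sqrt{\operatorname{ave}_{x\in w}h(x)^2}.$$

Proof. A given point lies on $w$ with probability $1/q$. Two distinct points both lie on $w$ with probability $(q+1)/(q^3+q^2+q)\le q^{-2}$. So for $\varphi\ge0$ the average $Z=\operatorname{ave}_{x\in w}\varphi(x)$ satisfies

$$EZ=E\varphi,\qquad EZ^2\le(E\varphi)^2+q^{-2}E\varphi^2. \tag{6}$$

First take $\varphi=h^21_{\{h\le2\}}$. If $E\varphi\ge4q^{-2}$, then $EZ^2\le2(E\varphi)^2$, and Hölder's inequality gives

$$B^2\ge(E\sqrt Z)^2\ge(EZ)^3/EZ^2\ge E\varphi/2 .$$

In either case, $E\varphi\le2B^2+4q^{-2}$.

Next let $t\ge2$ and $p_t=P\{h>t\}$. By (6) and Cauchy-Schwarz, $w$ meets $\{h>t\}$ with probability at least $p_t/(p_t+q^{-2})$. Every such plane has $n_w>t$, so this probability is at most $1/t$. Therefore $p_t\le2/(tq^2)$. Also $h\le q$ everywhere, because $h(x)/q\le En_w$. It follows that

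$$Eh^21_{\{h>2\}}=4p_2+\int_2^q2t\,p_t\,dt\le4/q .$$

Adding the two bounds proves the lemma. ∎

## 3 A Subspace That Computes

### 3.1 Keys and Programs

Let $D\ge2$ and $q=2^\ell\ge4D$. A *key* is a polynomial $U$ in three variables over $\mathbb F$, of degree less than $D$ in each. Fix a set $\Gamma\subset\mathbb F$ of size $D$. The values on $\Gamma^3$ identify the keys, $\mathbb F_2$-linearly, with strings of

$$n=D^3\ell$$

bits. Keys have total degree less than $3D$. So two different restrictions of keys to a line agree at fewer than $3D$ points, and two different restrictions to a plane agree on at most a fraction $3D/q$ of it.

Let $F_1,\dots,F_M$ be Boolean functions of the key, each computed by a fan-in-two circuit of depth at most $\Delta$. We use the theorem of Barrington (1989). For each such function there is a sequence of at most $4^\Delta$ permutations of five symbols, each selected by one input bit, whose product is the identity when the function is 0 and a fixed 5-cycle when it is 1.

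Let these permutations act on $\mathbb R^5$. Run the sequence, apply $\operatorname{diag}(1,-1,-1,-1,-1)$, and then undo the sequence. After padding, this gives for each $i$ a program of length $L=2\cdot4^\Delta+1$. Step $t$ reads $U$ at a point $c_{it}\in\Gamma^3$ and applies a signed permutation matrix $J_{it}(U(c_{it}))$. The successive states

$$\omega_{i0}=e_1,\qquad\omega_{it}=J_{it}(U(c_{it}))\,\omega_{i,t-1}$$

end at

$$\omega_{iL}=(-1)^{F_i(U)}e_1. \tag{7}$$

### 3.2 The Layers

Every layer carries the uniform distribution. A vector $\theta\in\mathbb R^N$ lists the entries of the following tables.

- A table $\mu$ on the points of $\mathbb F^3$, with alphabet $\mathbb F$.
- A table $\nu$ on the affine planes. The alphabet of a plane is the set of restrictions of keys to it.
- For $i\le M$ and $1\le t\le L$, a table $\mu^{it}$ on the points, with alphabet $\mathbb F\times\{1,\dots,5\}$.
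- For the same $i$ and $t$, a table $\nu^{it}$ on the lines through $c_{it}$. The alphabet of a line is the product of the set of restrictions of keys to it with $\{1,\dots,5\}$.

We also set $\mu_x^{i0}=\mu_x\otimes e_1$.

Link $\nu$ to $\mu$ by taking $x$ uniform on $w$, with $e_u\mapsto e_{u(x)}$.

For the lines through $c_{it}$, take $x$ uniform in $\mathbb F^3$ and let $w$ be the line joining $c_{it}$ to $x$. If $x=c_{it}$, take a uniform line. Then $w$ is uniform, and given $w$ each point has probability at most $1/(q-1)$. With this coupling, link $\nu^{it}$ to $\mu^{i,t-1}$ and to $\mu^{it}$ by the respective maps

$$e_u\otimes\omega\mapsto e_{u(x)}\otimes\omega,\qquad e_u\otimes\omega\mapsto e_{u(x)}\otimes J_{it}(u(c_{it}))\,\omega .$$

Distinct labels with the same $u$ never collide. Labels with $u\ne u'$ can collide only when $u(x)=u'(x)$. Thus all our links have overlap $\eta=4D/q$.

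Let $V\subset\mathbb R^N$ be the subspace on which all links are consistent. Define

$$\|\theta\|_*=|\mu|_1+|\nu|_1+\frac1M\sum_{i=1}^M\sum_{t=1}^L\big(|\mu^{it}|_1+|\nu^{it}|_1\big),$$

$$T\theta=q^{-3/2}(\mu_x)_x\in\mathbb R^{q^4},\qquad H\theta=M^{-1/2}q^{-3/2}(\mu_x^{iL})_{i,x}.$$

The norm $\|\cdot\|_*$ is a weighted $\ell^1$ norm, with weights between $1/(2Mq^3)$ and 1. Unmarked norms are Euclidean, and $\|T\|,\|H\|\le1$. Counting polynomials of degree less than $3D$ in one and two variables gives

$$N\le q^4+2q^{3+9D^2/2}+ML\,(5q^4+10q^{2+3D}). \tag{8}$$

The number of keys, by comparison, is $q^{D^3}$.

### 3.3 The Basic Inequality

**Theorem 1** *(a) For every key $U$ there is a vector $\theta_U\in V$ with $|\mu|_1=1$, $\|\theta_U\|_*=2+2L$, and*

$$T\theta_U=t_U:=q^{-3/2}(e_{U(x)})_x,\qquad H\theta_U=M^{-1/2}\big((-1)^{F_i(U)}\,t_U\otimes e_1\big)_{i\le M}.$$

*(b) Every $\theta\in V$ satisfies*

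$$\|T\theta\|\le2\|H\theta\|+15\sqrt{D/q}\,\|\theta\|_* . \tag{9}$$

Proof. For (a), take

$$\mu_x=e_{U(x)},\quad\nu_w=e_{U|w},\quad\mu_x^{it}=e_{U(x)}\otimes\omega_{it},\quad\nu_w^{it}=e_{U|w}\otimes\omega_{i,t-1},$$

and use (7).

For (b), normalize so that $\|\theta\|_*=1$. Applying (4) twice at each step of program $i$ gives

$$|\mu|_2\le|\mu^{iL}|_2+2\sqrt\eta\sum_t|\nu^{it}|_1 .$$

Averaging over $i$ and using Cauchy-Schwarz, we get $|\mu|_2\le\|H\theta\|+2\sqrt\eta$.

Now apply Lemma 2 with $h(x)=\|\mu_x\|_2$ and $n_w=\|\nu_w\|_1$. Its hypothesis holds because $\|\mu_x\|_1\le\|\nu_w\|_1$ for $x\in w$. By (5) and (4),

$$B\le|\nu|_2+\sqrt\eta\le|\mu|_2+2\sqrt\eta\le\|H\theta\|+4\sqrt\eta .$$

Finally, $\|T\theta\|=(Eh^2)^{1/2}\le\sqrt2B+\sqrt{8/q}$, which gives (9). ∎

## 4 The Operator

### 4.1 Blocks

Fix $s>0$ and $\alpha>2s$. We may assume that $0<\gamma\le\min(1,\alpha)$. Set

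$$r=\frac s{s+\alpha}<\frac13,\qquad g=\frac{1-3r}2,\qquad b=\lceil2/r\rceil,\qquad m=5(4b+17).$$

There will be one *block* for each pair $(D,\ell)$ in which $D\ge D_0$ is a multiple of $m$ and $\ell\ge\ell_0(D)\ge D$. The thresholds $D_0$ and $\ell_0(D)$ are taken large enough for the estimates below. The notation $q^{o(1)}$ refers to $\ell\to\infty$ with $D$ fixed.

Each block is a copy of the construction in section 3, with $M=q^m$ functions of depth at most $\Delta(n)=o(n)$. The functions are chosen in section 7.1; until then they are arbitrary. Note that $L=q^{o(1)}$. In view of (8), we may arrange that

$$L\le q,\qquad\ell\le q^{1/4},\qquad15\sqrt{D/q}\le1,\qquad N\le q^{5D^2}.$$

The parameters of the block are

$$G=q^{b+2},\qquad j=\lceil6D^2\ell/\gamma\rceil,\qquad j'=j+\lceil2\ell/s\rceil,$$

$$\tau=\frac{2^{-js}}{q^{3/2}\ell},\qquad\tau'=\frac{2^{-j's}}{\ell L},\qquad\epsilon_*=(\tau q^{-g/2})^{1/r}.$$

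Since $2^{-j's}\le2^{-js}q^{-2}\le\epsilon_*^r\le2^{-js}$, we have

$$q^{-C_1D^2}\le2^{-j'(s+\alpha)}\le\epsilon_*\le2^{-j(s+\alpha)}, \tag{10}$$

where $C_1$ depends only on $s$, $\alpha$ and $\gamma$.

Reserve for the block $q^4$ *main* indices in $\Lambda_j$ and $N-q^4$ *auxiliary* indices in $\Lambda_{j'}$. At most $J^2$ blocks use a given level $J$, and each needs at most $2^{5J/6}$ indices there. So different blocks can be given disjoint indices, with at least half of every level left unreserved.

An object $f$ determines a vector $\theta=\theta(f)\in\mathbb R^N$ for each block, by the following rule. The main coefficients of $f$ form the vector $\tau T\theta$. Each auxiliary coefficient is $\tau'$ times one of the remaining entries of $\theta$, multiplied by its weight in $\|\cdot\|_*$. By (3),

$$f\in\mathcal F\quad\Longrightarrow\quad\|\theta(f)\|_*\le2C_0\ell L. \tag{11}$$

Let $f^U$ be the object that has $\theta(f^U)=\theta_U$ and no coefficients outside the block. Its norm on the left of (3) is at most $4/\ell$. Hence $f^U\in\mathcal F$ once $\ell$ is large.

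### 4.2 Definition of K

Let $P$ be the orthogonal projection onto $V^\perp$. The sequence $Kf\in\ell^2$ consists of two kinds of entries.

- The *diagonal entries* are $2^{-J\alpha}f_\lambda$, for every level $J$ and every $\lambda\in\Lambda_J$ that is not a main index.
- Each block contributes the three vectors

$$\epsilon_*\ell^{-1}T\theta,\qquad\epsilon_*GH\theta,\qquad\epsilon_*GNP\theta. \tag{12}$$

**Lemma 3** *For all $f$,*

$$\|f\|_{(-\alpha-\gamma)}\le\|Kf\|\le2\|f\|_{(-\alpha+\gamma)}. \tag{13}$$

Proof. In this proof, exponents written $O(1)$ depend only on $s$ and $\alpha$. For $D\ge D_0$ we therefore have $Nq^{O(1)}\le q^{6D^2}\le2^{j\gamma}$.

The first vector in (12) multiplies each main coefficient by

$$\epsilon_*/(\ell\tau)=2^{-j\alpha}\,\ell^{-1}q^{-g/(2r)}(q^{3/2}\ell)^{-\alpha/s}.$$

This number lies between $2^{-j(\alpha+\gamma)}$ and $2^{-j\alpha}$. So these vectors and the diagonal entries together have norm between $\|f\|_{(-\alpha-\gamma)}$ and $\|f\|_{(-\alpha)}$.

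The map from the coefficients of a block to $\theta$ has norm at most $2^{js}q^{O(1)}$. By (10) and $2^{j'-j}=q^{O(1)}$, the map to the last two vectors of (12) has norm at most

$$2^{-j'\alpha}Nq^{O(1)}\le2^{-j'\alpha+j\gamma}.$$

This is at most the weight $2^{J(-\alpha+\gamma)}$ for both $J=j$ and $J=j'$. The blocks use disjoint coefficients, so (13) follows. ∎

## 5 Inversion with a Computational Budget

### 5.1 Form of the Estimator

An estimator has *budget* $S$ if it works in two stages.

1. It evaluates at most $S$ fixed linear functionals of $Y$, each of unit norm. The values are clipped and rounded to at most $S$ binary digits on either side of the point.
2. A randomized Boolean circuit with at most $S$ gates turns these digits into binary values for a fixed set of at most $S$ wavelet coefficients. The other coefficients are estimated by zero.

The functionals and the circuit may depend arbitrarily on $K$, $\mathcal F$ and $\epsilon$. There is no charge for designing them, or for evaluating the functionals. Let $\mathcal R^A(\epsilon;\mathcal F)$ be the minimax risk among estimators of budget $\epsilon^{-A}$.

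This model does not depend on a choice of coordinates in the data space. For large enough $A$ it contains WVD shrinkage, whenever a WVD exists. As $A$ increases, it includes every polynomial-time algorithm applied to a polynomial-size discretization of (1).

### 5.2 Two Hardness Hypotheses

In both hypotheses $U$ is uniform on $\mathbb F_2^n$.

**Hypothesis D (decoding with preprocessing).** *There is $a>0$ such that the following holds for every large integer $k$ and all sufficiently large multiples $n$ of $k$. Let $M=2^{n/k}$, let $R$ be a uniform $M\times n$ binary matrix, and let $z$ have independent binary entries with $E(-1)^{z_i}=M^{-1/5}$. Then*

$$E_R\max_{\mathcal C}P\{\mathcal C(RU+z)=U\mid R\}\le1/4,$$

*where the maximum is over circuits with at most $2^{an}$ gates.*

**Hypothesis C (circular security).** *There are $a>0$ and functions $F_{n,i}:\mathbb F_2^n\to\mathbb F_2$, $i\le2^{an}$, of maximal depth $o(n)$, with the following property. For all large $n$, all $M\le2^{an}$ and all $v_1,\dots,v_M\in\mathbb F_2^n$, no circuit with at most $2^{an}$ gates recovers $U$ with probability above $1/4$ from the bits*

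$$F_{n,i}(U)+\langle v_i,U\rangle,\qquad i\le M.$$

These are our quantitative forms of familiar assumptions, and both are unproved.

Hypothesis D is learning parity with noise (Blum, Kalai and Wasserman, 2003), at exponentially small bias and with preprocessing in the sense of Bruck and Naor (1990). The heuristic support is that about $k$ equations must be added to cancel the unknowns, which leaves a bias of about $2^{-n/5}$.

Hypothesis C is a one-way, nonadaptive form of security for key-dependent messages (Black, Rogaway and Shrimpton, 2002; Choi, Katz, Kumaresan and Zhou, 2012), with exponential strength.

### 5.3 The Main Result

**Theorem 2** *Assume Hypothesis D or Hypothesis C. Let $s>0$, $\alpha>2s$, $\gamma>0$ and $r=s/(s+\alpha)$. There are a bounded operator $K$ satisfying (13) and a constant $c>0$ such that, for every class $\mathcal F$ of order $s$,*

$$\mathcal R^*(\epsilon;\mathcal F)\asymp\big(\epsilon^2\log(1/\epsilon)\big)^r,\qquad\epsilon\to0, \tag{14}$$

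*while for every $A\ge1$ and all sufficiently small $\epsilon$,*

$$\mathcal R^A(\epsilon;\mathcal F)\ge\epsilon^{2r-c/A^2}. \tag{15}$$

The hypotheses are needed only for (15).

### 5.4 Interpretation: Bounded Variation

For $BV[0,1]$ the theorem applies to every $\alpha>1$. Take $\alpha=2$, which is the degree of the two-sided exponential kernel in section 5.1 of Donoho (1995). For any operator satisfying (2), thresholding attains the risk $(\epsilon^2\log(1/\epsilon))^{1/5}$ within a polynomial budget, by the calculation in section 6.2 below.

Our operator is as close to that degree of ill-posedness as we please, and it has the same minimax rate. Under either hypothesis, every polynomial budget misses the rate by a power of $\epsilon$. This covers any polynomial-time implementation of total variation regularization, the Lasso, or thresholding in a redundant frame, however its tuning is precomputed.

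## 6 Asymptotics of Minimax Risk

### 6.1 One Block

Divide the data for (12) by $\epsilon_*$, and put $\delta=\epsilon/\epsilon_*$. We obtain

$$y_0=\ell^{-1}T\theta+\delta W_0,\qquad y_1=GH\theta+\delta W_1,\qquad y_2=GNP\theta+\delta W_2,$$

with independent standard Gaussian noises.

**Lemma 4** *For all $\delta,\rho>0$ there is an estimator $\hat t$ with*

$$\sup_{\|\theta\|_*\le\rho}E\|\hat t-T\theta\|^2\le(1+\rho)^2\,q^{-2g+o(1)}\,\delta^{2r}.$$

*The $o(1)$ term does not depend on $\delta$ or $\rho$.*

Proof. *The case $\delta\ge q^{-3/2}$.* Write $Q\theta=(GH\theta,GNP\theta)$ and $\eta'=15\sqrt{D/q}$. For arbitrary $\theta\in\mathbb R^N$, apply (9) to $\theta-P\theta$ and use $\|\cdot\|_*\le\sqrt N\|\cdot\|$. This gives

$$\|T\theta\|\le\eta'\|\theta\|_*+2\|H\theta\|+4\sqrt N\|P\theta\|\le\eta'\|\theta\|_*+\frac3G\|Q\theta\| .$$

By Hahn-Banach, a linear functional dominated by a sum of two seminorms is a sum of two functionals, one dominated by each. So for every unit vector $\phi\in\mathbb R^{q^4}$ there is a vector $c_\phi$ with $\|c_\phi\|\le3/G$ and

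$$|\langle\phi,T\theta\rangle-\langle c_\phi,Q\theta\rangle|\le\eta'\|\theta\|_*\qquad\text{for all }\theta.$$

Let $\phi$ range over a $1/2$-net of the sphere with at most $5^{q^4}$ points. Choose $\hat t$ to minimize

$$\max_\phi|\langle\phi,t\rangle-\langle c_\phi,(y_1,y_2)\rangle| .$$

Comparing with $t=T\theta$, we find

$$\|\hat t-T\theta\|\le4\eta'\rho+4\delta\max_\phi|\langle c_\phi,(W_1,W_2)\rangle| .$$

The maximum has root mean square at most $Cq^2/G=Cq^{-b}$. On the other hand, the zero estimator has error at most $q^{3/2}\rho$. The better of these two estimators has root mean square error at most

$$C(1+\rho)\big(\eta'+\min(\delta q^{-b},q^{3/2})\big).$$

Since $br\ge2$, the minimum is at most $(\delta q^{-b})^rq^{3/2}\le\delta^rq^{-1/2}$. Since $\delta\ge q^{-3/2}$, we have $\eta'\le15\sqrt D\,q^{-g}\delta^r$. This proves the first case.

*The case $\delta<q^{-3/2}$.* For a plane $w$ and a label $u$, put

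$$\zeta_{wu}=q^{-1/2}\sum_{x\in w}e_{x,u(x)},\qquad\text{so that }\|\zeta_{wu}\|=\sqrt q .$$

Define $T'\theta=E\sum_u\nu_w(u)\zeta_{wu}$. Each point lies on a fraction $1/q$ of the planes, so $T'=T$ on $V$. Hence $T-T'=(T-T')P$. Also $\|T-T'\|\le1+\sqrt{qN}\le N$.

The statistic $\hat t_2=(T-T')y_2/(GN)$ is therefore unbiased for $(T-T')\theta$, with mean squared error at most $\delta^2q^4/G^2\le\delta^2$. It follows that

$$\ell y_0-\hat t_2=T'\theta+\widetilde W,$$

where $\widetilde W$ is centered Gaussian with covariance at most $2\ell^2\delta^2I$.

The vector $T'\theta$ lies in $\rho\operatorname{conv}\{\pm\zeta_{wu}\}$. Let $\hat t_1$ be the projection of $\ell y_0-\hat t_2$ onto this set. Then

$$E\|\hat t_1-T'\theta\|^2\le E\langle\widetilde W,\hat t_1-T'\theta\rangle\le2\rho\,E\max_{w,u}|\langle\widetilde W,\zeta_{wu}\rangle|\le C\rho\,\ell\delta\sqrt{q\log N}.$$

Thus $\hat t_1+\hat t_2$ has risk at most $(1+\rho)\,\delta q^{1/2+o(1)}$. For $\delta<q^{-3/2}$ we have $\delta q^{1/2}\le\delta^{2r}q^{-2g}$, which proves the second case. ∎

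### 6.2 Conclusion of Risk Asymptotics

*Main coefficients.* Estimate those of each block by $\tau\hat t$. By (11), Lemma 4 and the identity $\tau^2=q^g\epsilon_*^{2r}$, the risk on the block is at most

$$(1+2C_0)^2q^{-g+o(1)}\epsilon^{2r}.$$

Take $\ell_0(D)$ so large that $q^{-g+o(1)}\le2^{-g\ell/2}$. Since $\ell\ge D$, the sum over all blocks is $O(\epsilon^{2r})$.

*Other coefficients.* These are observed through the diagonal entries, with standard deviation $\sigma_j=\epsilon2^{j\alpha}$ at level $j$. Choose $J$ with

$$2^{-J(s+\alpha)}\asymp\epsilon\sqrt{\log(1/\epsilon)},$$

and define $\kappa$ by $e^{-\kappa^2/2}=2^{-Jd}$. Apply soft thresholding at $\kappa\sigma_j$ for $j\le J$, and estimate by zero for $j>J$. The standard bound for soft thresholding (Donoho and Johnstone, 1994) gives a risk per coefficient of at most

$$\sigma_j^2e^{-\kappa^2/2}+\min\big(f_\lambda^2,(1+\kappa^2)\sigma_j^2\big)\le\sigma_j^22^{-Jd}+\sqrt{1+\kappa^2}\,\sigma_j|f_\lambda| .$$

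By (3) and $\alpha>s$, the total is at most

$$C\sum_{j\le J}\big(\sigma_j^2+\kappa\epsilon2^{j(\alpha-s)}\big)+C\sum_{j>J}2^{-2js}\le C2^{-2Js}.$$

This is the upper bound in (14).

*Lower bound.* Consider the objects $c_12^{-Js}\psi_\lambda$, where $\lambda\in\Lambda_J$ is unreserved. They lie in $\mathcal F$ if $c_1\le c_0$. Their pairwise Kullback-Leibler divergences are at most $Cc_1^2\log(1/\epsilon)$, and the logarithm of their number is of order $\log(1/\epsilon)$. For small $c_1$, Fano's inequality bounds the risk below by a constant multiple of $2^{-2Js}$. This proves (14).

## 7 Risk under a Budget

### 7.1 Choice of the Signs

Let $\operatorname{Tr}$ be the trace from $\mathbb F$ to $\mathbb F_2$. For a given block, consider the following *recovery problem*. The key $U$ is uniform. Independently for $i\le M$, the pair $(x_i,\xi_i)$ is uniform in $\mathbb F^3\times\mathbb F$, and $z_i$ is a bit with $E(-1)^{z_i}=M^{-1/5}$. We are shown the pairs and the bits

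$$B_i=F_i(U)+\operatorname{Tr}(\xi_iU(x_i))+z_i,$$

and we must find $U$.

**Lemma 5** *Under either hypothesis, if $D_0$ and $\ell_0(D)$ are large enough, the functions $F_i$ of each block can be chosen so that no randomized circuit with at most $2^{an-1}$ gates solves the recovery problem with probability above $1/4$.*

Proof. We have $M=2^{n/k}$ for the integer $k=D^3/m$. Also $\operatorname{Tr}(\xi_iU(x_i))=\langle v_i,U\rangle$ for a vector $v_i$ determined by $(x_i,\xi_i)$.

Under Hypothesis C, take $F_i=F_{n,i}$. Given a circuit that succeeds with probability above $1/4$, fix the most favorable values of the pairs, the $z_i$, and the random bits. Adding at most $M\le2^{an-1}$ negations gives a circuit that contradicts the hypothesis.

Under Hypothesis D, take $F_i(U)=\langle R'_i,U\rangle$. These functions have depth $O(\log n)$. Let $p(R')$ be the best success probability for a given matrix $R'$. Allowing the circuit to be chosen after the pairs can only increase this probability. If $R'$ is uniform, then so is the matrix with rows $R'_i+v_i$. Hence $Ep(R')\le1/4$, and we fix a matrix with $p(R')\le1/4$. ∎

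We make this choice in every block. The operator $K$ is now fixed.

### 7.2 Simulating the Data

We next manufacture data for the object $f^U$ from an instance of the recovery problem. The vectors

$$\chi_{x\xi}=q^{-1/2}\sum_{y\in\mathbb F}(-1)^{\operatorname{Tr}(\xi y)}e_{x,y}$$

form an orthonormal basis of $\mathbb R^{q^4}$, and $\langle t_U,\chi_{x\xi}\rangle=q^{-2}(-1)^{\operatorname{Tr}(\xi U(x))}$. Put

$$Z_i=\beta(-1)^{B_i}\chi_{x_i\xi_i}\otimes e_1,\qquad\beta=Gq^2M^{-3/10}.$$

Then

$$E(Z_i\mid U)=GM^{-1/2}(-1)^{F_i(U)}\,t_U\otimes e_1, \tag{16}$$

which is the $i$-th component of $GH\theta_U$. Our choice of $m$ gives $M\beta^4=1/q$.

Define $Y'$ to be pure noise $\epsilon W$, with $\epsilon_*(Z_i)_{i\le M}$ added in the place of the second vector of (12) for this block.

**Lemma 6** *Let $\epsilon\ge\epsilon_*$. For every key $U$, the conditional law of $Y'$ is within total variation $O(1/\ell)$ of the law of $Kf^U+\epsilon W$.*

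Proof. We first remove the small parts of $Kf^U$. The third vector in (12) vanishes because $\theta_U\in V$. The first has norm $\epsilon_*/\ell$. By (10), the diagonal entries have norm at most

$$2^{-j'\alpha}\tau'(1+2L)\le3\epsilon_*/\ell .$$

Deleting these means changes the law by $O(1/\ell)$.

It remains to compare $Z_i+\delta W_i$ with $EZ_i+\delta W_i$, where $\delta\ge1$ and all expectations are conditional on $U$. Let $Z_i'$ be an independent copy of $Z_i$, and set

$$X=\delta^{-2}\langle Z_i-EZ_i,\,Z_i'-EZ_i\rangle .$$

The chi-squared divergence of the first law from the second equals $Ee^X-1$. Now $EX=0$ and $|X|\le4\beta^2\le1$, so this divergence is at most $EX^2\le16\beta^4$.

The components are independent given $U$. The divergence of the product is therefore at most

$$(1+16\beta^4)^M-1\le e^{16/q}-1 .$$

Together with (16), this proves the lemma. ∎

The simulation is also cheap. Suppose an estimator uses $S\ge1/\epsilon$ functionals. Their values at $Y'$ are the sum of two terms. One is a centered Gaussian vector with a fixed covariance. The other is a signed sum of entries from a fixed array of $SMq^4$ inner products.

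Build approximations to this array, and to a square root of the covariance, into the circuit. With a number of gates polynomial in $SMq$, we can then generate all the values to within $\epsilon2^{-3S}$, outside an event of probability $o(1)$. Given the instance, each value is Gaussian with variance $\epsilon^2$, and it has $O(2^{2S})$ rounding boundaries. So the rounded values are all correct except with an additional probability $O(S2^{-S})$.

### 7.3 Recovering the Key

Fix $A\ge1$ and an admissible $D$, to be specified shortly. For small $\epsilon$, take the least $\ell$ for which $\epsilon_*\le\epsilon$. Consecutive values of $\epsilon_*$ have bounded ratio, so $\epsilon\le C_D\epsilon_*$.

Suppose that an estimator of budget $\epsilon^{-A}$ has risk at most $\tau^2/(16D^3)$ at every $f^U$. Rescale its main coefficients to a table $\hat\mu$. By Markov's inequality, with probability at least $3/4$,

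$$\operatorname{ave}_x\|\hat\mu_x-e_{U(x)}\|^2\le\frac1{4D^3}.$$

Guess $U(x)$ to be the position of a largest entry of $\hat\mu_x$. A wrong guess forces $\|\hat\mu_x-e_{U(x)}\|^2\ge1/2$. On the event above, the guess is therefore wrong for at most a fraction $1/(2D^3)$ of the points.

A uniformly random translate of $\Gamma^3$ avoids all of those points with probability at least $1/2$. Interpolation on that translate then returns $U$. Thus $U$ is recovered from the true data with probability at least $3/8$.

By section 7.2, the same procedure applied to $Y'$ solves the recovery problem with probability at least $3/8-o(1)$. By (10), $\epsilon^{-A}\le q^{C_1AD^2}$. The whole circuit therefore has at most $q^{C_2AD^2}$ gates, where $C_2$ does not depend on $A$ or $D$.

Now let $D$ be the least admissible integer with $aD\ge2C_2A$. Then $D\le C_3A$, and for large $\ell$,

$$q^{C_2AD^2}\le2^{an/2}\le2^{an-1}.$$

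This contradicts Lemma 5.

All the objects $f^U$ lie in $\mathcal F$ when $\epsilon$ is small. Using $q\ge\epsilon^{-1/(C_1D^2)}$, we conclude that

$$\mathcal R^A(\epsilon;\mathcal F)\ge\frac{\tau^2}{16D^3}=\frac{q^g\epsilon_*^{2r}}{16D^3}\ge c_D\,\epsilon^{2r-g/(C_1D^2)}.$$

This gives (15) with $c=g/(2C_1C_3^2)$, and completes the proof of Theorem 2. ∎

## 8 Discussion

### 8.1 Refinements

The reduction itself is unconditional, and it uses less than exponential hardness. In the notation of Hypothesis D, the decoder in section 7.3 has $M^{O(Ak^{2/3})}$ gates. So a lower bound of $M^{\varphi(k)}$ gates, with $\varphi(k)/k^{2/3}\to\infty$, already forces every polynomial budget to lose some power of $\epsilon$.

Under Hypothesis C, the operator is obtained from the functions $F_{n,i}$ by a deterministic recipe. Under either hypothesis the key belongs to the object, and the estimator is told everything about the operator.

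### 8.2 Limitations

The loss in the exponent decreases with $A$. Theorem 2 says that no polynomial budget attains $r$. It does not exclude approaching $r$ with polynomials of increasing degree.

The proof needs $p=1$, because Lemma 1 controls collisions through the $\ell^1$ norm. It needs $r<1/3$ so that the two estimators of Lemma 4 together stay below the required power law at every noise level. Numerical differentiation over Bounded Variation has $r=1/3$ and lies just outside this range.

The operator is built for the purpose. We make no claim about convolutions or about tomography.

### 8.3 Precedents

The first estimator in Lemma 4 is a polyhedral estimate in the sense of Juditsky and Nemirovski (2020). It can also be read as the linear functional strategy of section 2 of Donoho (1995), with exponentially many slightly biased functionals in place of the vaguelettes.

Tables of polynomials on planes come from low-degree testing (Raz and Safra, 1997). Reading one value along the lines through its point goes back to Beaver and Feigenbaum (1990). Small overlap is the smoothness condition of Khot (2002), which Guruswami, Raghavendra, Saket and Wu (2016) applied to problems about norms. The device of computing and then undoing the computation is due to Bennett (1973).

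What is added here is Theorem 1 and its statistical use. Linear constraints on an $\ell^1$ ball can run a computation on far more keys than there are coordinates, while approximately preserving the size of every feasible vector. This is what allows a decoding problem to be placed inside a classical convex smoothness class.
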